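\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\ex}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{{\mathbf Q}}
\newcommand{\A}{{\mathbf A}}
\newcommand{\s}{{\mathbf S}}
\newcommand{\UU}{{\mathbf U}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\BB}{{\mathbf B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\lep}[1]{\mathop{\le}\limits^{(#1)}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Heavy-Traffic Analysis of MaxWeight with Infinite-Variance Arrivals}
\author{Claude}
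\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the heavy-traffic limit of the steady-state queue lengths under MaxWeight scheduling when the arrivals have infinite variance. We consider discrete-time single-hop systems whose arrival vectors are i.i.d.\ over time and regularly varying with index $\alpha\in(1,2)$. We first show that, for any number of bottlenecks, the scaled queue length vector converges to the invariant law of a jump process on a cone. Each jump consists of a burst of arrivals together with the whole fluid trajectory that it triggers. Then, for a single bottleneck (complete resource pooling), we compute this law explicitly. Unlike in the finite-variance case, it need not be the law of the pooled single server. MaxWeight is heavy-traffic optimal if and only if its fluid model absorbs bursts without losing capacity at the bottleneck, and this can fail with just two queues. Finally, again for a single bottleneck, we show that optimality is restored by placing a leaky bucket, with a small enough rate and a large enough threshold, in front of MaxWeight.
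\end{abstract}

\section{Introduction}
The starting point of heavy-traffic theory is Kingman's theorem~\cite{kingman}: a single-server queue with spare capacity $\epsilon$ has a backlog of order $1/\epsilon$, which is asymptotically exponential. For parallel queues, a central result is that of Stolyar~\cite{stolyar}. If there is a single bottleneck, a condition known as complete resource pooling, then the workload under MaxWeight has the same diffusion limit as a hypothetical pooled server, and hence is asymptotically minimal. Steady-state versions of this result were obtained by the drift method~\cite{eryilmaz} and by the transform method~\cite{transform}. Zhou and Shroff~\cite{zhou} then used Stein's method to bound the Wasserstein distance to the exponential law by $O(\epsilon\log\frac1\epsilon)$. Systems with several bottlenecks were studied in~\cite{kang,maguluri,jhun}, among others.

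All of these works need at least a finite variance. The proofs in~\cite{zhou} are written for bounded arrivals, and it is observed there that light tails only affect the rate of convergence. The analysis in~\cite{zhou} also isolates the quantity that decides whether pooling takes place, namely a cross term between the backlog and the lost service. State-space collapse makes this term small. With infinite variance, however, a single batch of arrivals is comparable to the whole backlog and throws the state far from the set to which it collapses. It is therefore natural to ask what replaces the exponential law, and whether MaxWeight remains optimal.

For one server, the exponential law is replaced by a Mittag-Leffler law~\cite{boxma,resnick}. Heavy tails have also been studied in many-server regimes~\cite{goldberg,jin,pang}. For MaxWeight, the literature concerns a fixed load. It shows that heavy-tailed flows can give light-tailed flows infinite mean delay~\cite{markakis}, determines tail exponents in a two-queue system~\cite{jagannathan}, and characterizes robust delay stability through fluid models with jumps~\cite{jumping}. To our knowledge, no heavy-traffic limit law for MaxWeight with infinite-variance arrivals has been published.

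In this paper, we answer both questions for i.i.d.\ arrival vectors that are regularly varying with index $\alpha\in(1,2)$. The scale of the queue lengths is then $L=\epsilon^{-1/(\alpha-1)+o(1)}$. Let $\Phi(q)$ be the point at which the critically loaded fluid model comes to rest when started from $q$. Our results are as follows.
\begin{itemize}
\item For any number of bottlenecks, the steady-state queue length vector divided by $L$ converges to the unique invariant law of a Markov process in which a burst $y$ moves the state from $x$ to $\Phi(x+y)$ (Theorem~\ref{thm:general}).
\item With a single bottleneck, the limit is explicit (Theorem~\ref{thm:law}). Let $c$ be the unit normal of the bottleneck and $m$ the tail measure of the arrivals. If the bursts carry bottleneck workload, the limiting workload has density proportional to
\[
w^{\alpha-1-\theta}\sum_{k\ge0}\frac{w^{k(\alpha-1)}}{\prod_{j=1}^k\kappa(\theta-j(\alpha-1))},
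\qquad
\kappa(s)=\int\Big(\frac{\norm{\Phi(c+y)}^s-1}{s}-\inner cy\Big)m(dy),
\]
where $\theta$ is the unique real zero of $\kappa$.
\item With a single bottleneck, MaxWeight attains the pooled limit if and only if $\norm{\Phi(y)}=\inner cy$ for $m$-almost every $y$ (Theorem~\ref{thm:opt}). Thus complete resource pooling no longer implies optimality. We give an example in which MaxWeight loses a constant factor, and one in which it loses a power of $1/\epsilon$.
\item With a single bottleneck, the loss is avoidable. If the excess of each batch over a large threshold is released to MaxWeight at a small fixed rate, the pooled limit is attained (Theorem~\ref{thm:shape}).
\end{itemize}
These are limit theorems. Unlike~\cite{zhou}, we do not obtain a rate of convergence.

The reason for the loss is that recovering from a burst of size $L$ takes a negligible fraction of the time, but can waste an amount of service of order $L$. To capture this effect, we use a quadratic test function, even though the queue lengths do not have a finite mean. It is applied to the distance between the real system and a fluid system that sees only the large bursts.

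Several ingredients come from earlier work. Fluid paths with jumps were introduced for MaxWeight in~\cite{jumping}, and the nonexpansiveness of its fluid model is central in~\cite{fluct}. Describing a process forced onto a set by a large drift through the limit map of the fast flow is an idea of~\cite{katz}. Reflection problems whose jumps are resolved by a nonexpansive retraction are studied in~\cite{maticiuc}, for domains with nonempty interior. The explicit law relies on exponential functionals of subordinators~\cite{bertoin}, and on a periodicity argument for Mellin transforms that is familiar in that subject (see, e.g.,~\cite{kuznetsov}).

The paper proceeds as follows. Section~\ref{sec:model} gives the model and preliminaries. Section~\ref{sec:single} treats a single server that may lose service, which is our benchmark. Section~\ref{sec:sche} proves the general limit theorem. Sections~\ref{sec:crp} and~\ref{sec:shape} treat a single bottleneck, without and with shaping, respectively.

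\section{General model and preliminaries}
\label{sec:model}
We use the time-slotted single-hop model of~\cite{zhou}, with $N\ge1$ queues. In slot $t$, the scheduler picks a service vector $\s(t)$ from a finite set $\mathcal S\subset\{0,\dots,S_{max}\}^N$, and then a batch $\A(t)\in\mathbb Z_+^N$ arrives. The queue lengths evolve as
\begin{align}
\label{eq:dyn}
\Q(t+1)=(\Q(t)+\A(t)-\s(t))^+=\Q(t)+\A(t)-\s(t)+\UU(t),
\end{align}
where $\UU(t)$ is the unused service. The batches are i.i.d.\ over time and independent of the past. Their coordinates may be dependent.

The law of $\A$ depends on a heavy-traffic parameter $\epsilon\downarrow0$, which we suppress in the notation. A bar denotes steady state and $\norm\cdot$ is the Euclidean norm. The letter $C$ denotes positive constants that do not depend on $\epsilon$ and may change from line to line.

\begin{assumption}[Heavy-tail assumption]
\label{ass}
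There are $\alpha\in(1,2)$, a nonincreasing function $\varphi:[0,\infty)\to(0,1]$ that is regularly varying with index $-\alpha$, and a nonzero measure $m$ on $\R_+^N\setminus\{0\}$ with $m(\norm y>1)<\infty$ and $m(x\,\cdot)=x^{-\alpha}m(\cdot)$ for all $x>0$, such that
\begin{enumerate}[(i)]
\item $\mathbb P(\norm\A>x)\le C\varphi(x)$ for all $x$ and $\epsilon$;
\item as $x\to\infty$ and $\epsilon\to0$ jointly, $\mathbb P(\A/x\in\cdot)/\varphi(x)\to m$ weakly on $\{\norm y>\delta\}$, for each $\delta>0$.
\end{enumerate}
\end{assumption}
This assumption is in force throughout. It covers, for example, independent arrival streams of which some have Pareto tails of index $\alpha$ and the others are bounded, each batch being deleted with a probability of order $\epsilon$. In that case $m$ lives on the axes of the heavy-tailed queues.

Put $\beta=\alpha-1$. Choose the space scale $L\to\infty$ so that $L\varphi(L)/\epsilon\to1$, and let $T=L/\epsilon$ be the time scale. Then $\epsilon=L^{-\beta+o(1)}$, and so
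\begin{align}
\label{eq:scale}
T/L^2=1/(\epsilon L)\to0 .
\end{align}
The measures $m_\epsilon=T\,\mathbb P(\A/L\in\cdot)$ converge weakly to $m$ on each set $\{\norm y>\delta\}$. By Karamata's theorem~\cite{bgt}, for $\delta>0$ and $0\le p<\alpha$,
\begin{align}
\label{eq:kar}
\limsup_{\epsilon\to0}\int_{\norm y\le\delta}\norm y^2m_\epsilon(dy)\le C\delta^{2-\alpha},
\qquad
\limsup_{\epsilon\to0}\int_{\norm y>\delta}\norm y^pm_\epsilon(dy)\le C_p\delta^{p-\alpha}.
\end{align}

We use three standard facts about drifts. First, if a stationary real process has integrable increments, they have mean zero. Second, a countable Markov chain has a stationary distribution if some $V\ge0$ has a finite drift that is below a negative constant outside a finite set. Third, if $V,f_1,f_2\ge0$ and the drift of $V$ is at most $f_2-f_1$, then $\ex{f_1}\le\ex{f_2}$ in steady state. We call the last fact the comparison theorem~\cite[Theorem 14.3.7]{meyn}. Irreducibility is not assumed, and our results hold for every choice of stationary distributions.

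\section{Heavy tails in a single-server system}
\label{sec:single}
In this section, we study one server that may lose service even when it has work. This gives both a lower bound and a test for attaining it.

Fix a unit vector $c\in\R^N_+$ and a constant $b$, and suppose that $a(t)=\inner c{\A(t)}$ has mean $b-\epsilon$. Consider a stationary system
\begin{align}
\label{eq:W}
W(t+1)=W(t)+a(t)-b+Y(t),\qquad W(t)\ge0,\quad 0\le Y(t)\le C,
\end{align}
in which $a(t)$ is independent of $W(t)$. Let $\Lambda_0=m(\inner cy>1)$, and let $Z$ have the Mittag-Leffler law
\begin{align}
\label{eq:ML}
\ex{e^{-\zeta Z}}=\frac1{1+C_0\zeta^\beta},\qquad C_0=\frac{\Lambda_0\Gamma(2-\alpha)}{\beta}.
\end{align}
In particular, $Z=0$ if $\Lambda_0=0$.

\begin{theorem}
\label{thm:single}
Consider the systems in Eq.~\eqref{eq:W}.
\begin{enumerate}[(a)]
\item Every subsequential limit in law of $\overline W/L$ on $[0,\infty]$ has the form $Z+D$, with $D\ge0$ independent of $Z$.
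\item If $\ex{\overline Y\min(1,\overline W/L)}=o(\epsilon)$, then $\overline W/L\Rightarrow Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
The mean drift of $W$ is zero, so $\ex{\overline Y}=\epsilon$. Fix $\zeta>0$ and let $f(w)=e^{-\zeta w/L}$. Apply $f$ to the identity $W(t)+a(t)-b=W(t+1)-Y(t)$. By independence and stationarity,
\begin{align}
\label{eq:lap}
\ex{f(\overline W)}\,T\,\ex{e^{-\zeta(a-b)/L}-1}=T\,\ex{f(\overline W(t+1))\big(e^{\zeta\overline Y/L}-1\big)}.
\end{align}
By Eqs.~\eqref{eq:scale} and~\eqref{eq:kar},
\[
T\,\ex{e^{-\zeta(a-b)/L}-1}\to\zeta+\int\big(e^{-\zeta\inner cy}-1+\zeta\inner cy\big)m(dy)=\zeta+C_0\zeta^\alpha .
\]
The right side of Eq.~\eqref{eq:lap} equals $\zeta\epsilon^{-1}\ex{\overline Yf(\overline W)}+O(1/(\epsilon L))$, because $Y$ is bounded and the increments of $W$ are bounded in mean. Hence
\[
\ex{f(\overline W)}=\ex{e^{-\zeta Z}}\cdot\epsilon^{-1}\ex{\overline Yf(\overline W)}+o(1).
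\]
The second factor is the Laplace transform of a probability measure. Passing to a subsequence along which these measures converge on $[0,\infty]$ gives (a). Under the condition in (b), the second factor tends to $1$.
\end{proof}

\begin{remark}
For a work-conserving server, $Y>0$ forces $W<b$, and (b) recovers the known limit of~\cite{boxma,resnick}. Part (a) is a stochastic decomposition in the sense of~\cite{fuhrmann}. The condition in (b) is a truncated form of the cross term in~\cite{zhou}.
\end{remark}

\section{Heavy tails in the scheduling problem}
\label{sec:sche}
In this section, we prove the limit theorem for MaxWeight. This policy picks $\s(t)\in\arg\max_{s\in\mathcal S}\inner{\Q(t)}s$. Ties may be broken by any rule, possibly random, that depends only on $\Q(t)$.

Fix $\nu\in\R^N_+$ and define
\[
g(q)=\max_{s\in\mathcal S}\inner qs-\inner q\nu,\qquad K=\{q\in\R_+^N:g(q)=0\}.
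\]
We assume that $\nu$ is critically loaded, that is, $g\ge0$ on $\R_+^N$ and $K\ne\{0\}$. The closed convex cone $K$ is generated by the normals of the capacity constraints that are tight at $\nu$. The arrival rates are
\begin{align}
\label{eq:rate}
\ex\A=\nu-\epsilon v,\qquad\text{where }\inner vq>0\text{ for all }q\in K\setminus\{0\}.
\end{align}
On the unit sphere of the orthant, $\inner vq$ is bounded away from zero near $K$, and $g$ is bounded away from zero elsewhere. So there is $c_0>0$ such that, for small $\epsilon$,
\begin{align}
\label{eq:slack}
g(q)+\epsilon\inner vq\ge c_0\epsilon\norm q\qquad\text{for all }q\in\R_+^N.
\end{align}

Let $G$ equal $g$ on $\R^N_+$ and $+\infty$ elsewhere, and let $N_K(z)\subset\R^N$ be the normal cone of $K$ at $z$. For $u\in\R^N$, we use the two differential inclusions
\begin{align}
\dot x&\in-\partial G(x)-u\quad\text{on }\R^N_+,\label{eq:fast}\\
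\dot z&\in-N_K(z)-u\quad\text{on }K.\label{eq:slow}
\end{align}
Eq.~\eqref{eq:fast} is the fluid model of MaxWeight with arrival rate $\nu-u$. Both are subgradient flows of convex functions, so the following facts hold~\cite[Chapter 3]{brezis}. Each has a unique Lipschitz solution from every initial point. The function $G+\inner u\cdot$ is nonincreasing along Eq.~\eqref{eq:fast}, and $\norm{\dot z}\le\norm u$ in Eq.~\eqref{eq:slow}. For either inclusion, two solutions with parameters $u$ and $u'$ satisfy
\begin{align}
\label{eq:nonexp}
\norm{x(t)-x'(t)}\le\norm{x(0)-x'(0)}+t\norm{u-u'}.
\end{align}

\begin{lemma}
\label{lem:phi}
The solution $x(\cdot)$ of Eq.~\eqref{eq:fast} with $u=0$ and $x(0)=q$ converges to a point $\Phi(q)\in K$. Moreover,
\begin{enumerate}[(a)]
\item $\Phi$ is nonexpansive, positively homogeneous, and equal to the identity on $K$;
\item for $k\in K$, $\inner k{x(t)}$ is nondecreasing, and so $\inner k{\Phi(q)}\ge\inner kq$;
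\item for $x\in K$ and $y\in\R_+^N$, $\ 0\le\norm{\Phi(x+y)}^2-\norm x^2-2\inner xy\le\norm y^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:phi}.
\end{proof}

We now define the limit process. Let $\mathcal N$ be a Poisson random measure with intensity $dt\,m(dy)$, and let $\mathcal N_\delta$ be its restriction to $\norm y>\delta$. For $x\in K$, let $X^x_\delta$ start at $x$ and move as follows. At an atom $(t,y)$ of $\mathcal N_\delta$, it jumps from $z$ to $\Phi(z+y)$. Between atoms, it follows Eq.~\eqref{eq:slow} with
\[
u=u_\delta\triangleq v+\int_{\norm y>\delta}y\,m(dy).
\]

\begin{proposition}
\label{prop:X}
As $\delta\downarrow0$, $X^x_\delta(t)$ converges in probability to a limit $X^x(t)$, and
\begin{align}
\label{eq:cauchy}
\ex{\norm{X^x(t)-X^x_\delta(t)}^2\mid\mathcal N_\delta}\le t\int_{\norm y\le\delta}\norm y^2m(dy).
\end{align}
The operators $\mathcal P_tf(x)=\ex{f(X^x(t))}$ form a Markov semigroup on $K$ with at most one invariant probability measure.
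\end{proposition}
\begin{proof}
See Appendix~\ref{app:X}.
\end{proof}

\begin{theorem}
\label{thm:general}
Consider MaxWeight under Assumption~\ref{ass} and Eq.~\eqref{eq:rate}. The system has a stationary distribution for all small $\epsilon$, and $(\mathcal P_t)$ has a unique invariant probability measure. If $\overline X$ has this law, then
\[
\overline\Q/L\Rightarrow\overline X,
\qquad
\ex{\norm{\overline\Q/L}^p}\to\ex{\norm{\overline X}^p}<\infty\quad\text{for }0<p<\alpha-1.
\]
\end{theorem}
\begin{proof}
(\textbf{Step 1:} Moment bound) Fix $p\in(1,\alpha)$ and let $f(x)=(1+\norm x^2)^{p/2}$. Its gradient is Lipschitz and $(p-1)$-H\"older, so
\[
f((x+\xi)^+)\le f(x+\xi)\le f(x)+\inner{\nabla f(x)}\xi+C\min(\norm\xi^2,\norm\xi^p).
\]
Take $x=\Q(t)/L$ and $\xi=(\A(t)-\s(t))/L$. Then
\begin{align*}
T\,\ex{f(\Q(t+1)/L)-f(x)\mid\Q(t)}
&\lep a-p(1+\norm x^2)^{\frac p2-1}\,\frac{g(x)+\epsilon\inner vx}\epsilon+C\\
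&\lep b C-C^{-1}\norm x^{p-1},
\end{align*}
where (a) uses the MaxWeight rule and Eqs.~\eqref{eq:scale} and~\eqref{eq:kar}, and (b) uses Eq.~\eqref{eq:slack}. Thus stationary distributions exist, and the comparison theorem gives $\ex{\norm{\overline\Q/L}^{p-1}}\le C$. Since $p<\alpha$ is arbitrary, we have tightness and the uniform integrability needed for the moments.

(\textbf{Step 2:} Coupling) Fix $\delta>0$ and call a batch large if $\norm\A>\delta L$. Let $\A'$ equal $\A$ if the batch is not large, and $0$ otherwise. Then
\[
\ex{\A'}=\nu-\epsilon u_{\epsilon,\delta},\qquad u_{\epsilon,\delta}=v+\int_{\norm y>\delta}y\,m_\epsilon(dy)\to u_\delta .
\]
Let $\Theta$ be the time-one map of Eq.~\eqref{eq:fast} with $u=\epsilon u_{\epsilon,\delta}$. Define a fluid system with jumps by
\[
\widetilde\Q(0)=\Q(0),\qquad\widetilde\Q(t+1)=\Theta(\widetilde\Q(t))+\A(t)-\A'(t).
\]
Write $q=\Q(t)$, $z=\widetilde\Q(t)$, $z'=\Theta(z)$ and $\tilde g=g+\epsilon\inner{u_{\epsilon,\delta}}\cdot$. Along the path $x(\cdot)$ from $z$ to $z'$, the subgradient inequality gives $\frac d{dr}\frac12\norm{q-x(r)}^2\le\tilde g(q)-\tilde g(x(r))\le\tilde g(q)-\tilde g(z')$. Therefore
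\begin{align}
\label{eq:evi}
\norm{q-z'}^2\le\norm{q-z}^2+2\big(\tilde g(q)-\tilde g(z')\big).
\end{align}
On the other hand, $\s(t)$ is optimal for $q$ and feasible for $z'$, so
\begin{align}
\label{eq:mw}
\inner{q-z'}{\ex{\A'}-\s(t)}\le\tilde g(z')-\tilde g(q).
\end{align}
Hence, with expectations conditional on the past,
\begin{align*}
\ex{\norm{\Q(t+1)-\widetilde\Q(t+1)}^2}
&\lep a\ex{\norm{q-z'+\A'(t)-\s(t)}^2}\\
&\lep b\norm{q-z}^2+2\,\ex{\norm{\A'}^2}+2NS_{max}^2,
\end{align*}
where (a) holds because $\widetilde\Q(t+1)$ lies in the orthant and projection onto the orthant is nonexpansive; (b) holds because the terms in $\tilde g$ from Eqs.~\eqref{eq:evi} and~\eqref{eq:mw} cancel. Now fix $t>0$ and sum over $n=\lfloor Tt\rfloor$ slots. By Eqs.~\eqref{eq:scale} and~\eqref{eq:kar}, uniformly in the initial state,
\begin{align}
\label{eq:couple}
\limsup_{\epsilon\to0}L^{-2}\,\ex{\norm{\Q(n)-\widetilde\Q(n)}^2}\le Ct\delta^{2-\alpha}.
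\end{align}

(\textbf{Step 3:} Separation of time scales) Between large batches, the rescaled path $\widetilde\Q(T\cdot)/L$, interpolated by the flow, solves
\begin{align}
\label{eq:stiff}
\dot x_\epsilon\in-\epsilon^{-1}\partial G(x_\epsilon)-u_{\epsilon,\delta}.
\end{align}
We use the following claim, which is proved in Appendix~\ref{app:claim}.
\begin{claim}
\label{clm}
Let $x_\epsilon(\cdot)$ solve Eq.~\eqref{eq:stiff}, with $x_\epsilon(0)\to x\in\R_+^N$, and let $t_\epsilon\to t>0$. Then $x_\epsilon(t_\epsilon)\to z(t)$, where $z(\cdot)$ solves Eq.~\eqref{eq:slow} with $u=u_\delta$ and $z(0)=\Phi(x)$.
\end{claim}
Take deterministic initial states with $\Q(0)/L\to x$. By the Poisson limit theorem, the rescaled times and sizes of the large batches converge in law to the atoms of $\mathcal N_\delta$ in $(0,t]$. Almost surely these atoms are finitely many and occur at distinct times in $(0,t)$. Use a Skorokhod representation, and apply Claim~\ref{clm} on the successive intervals between them. This gives $\widetilde\Q(n)/L\Rightarrow X_\delta^{\Phi(x)}(t)$. Letting $\delta\downarrow0$ and using Eqs.~\eqref{eq:cauchy} and~\eqref{eq:couple}, we obtain
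\begin{align}
\label{eq:finite}
\Q(\lfloor Tt\rfloor)/L\Rightarrow X^{\Phi(x)}(t)\qquad\text{whenever }\Q(0)/L\to x.
\end{align}

(\textbf{Step 4:} Steady state) Let $\mu$ be a subsequential limit of the laws of $\overline\Q/L$. Since Eq.~\eqref{eq:finite} holds along every convergent sequence of initial states, stationarity gives $\int f\,d\mu=\int(\mathcal P_tf)\circ\Phi\,d\mu$ for all bounded continuous $f$ and all $t>0$. The right side is an integral of $f$ against a measure on $K$. Hence $\mu(K)=1$, and $\mu$ is invariant. By Proposition~\ref{prop:X}, all subsequential limits agree, which completes the proof.
\end{proof}

The next result shows when $L$ is the exact scale. It also supplies the identity from which we compute the limit. Let
\[
\Lambda=m(\norm{\Phi(y)}>1).
\]
By Lemma~\ref{lem:phi}(b) and homogeneity, $\Lambda>0$ whenever $m$ is not concentrated on $K^\perp$.

\begin{proposition}
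\label{prop:mom}
If $\Lambda=0$, then $\overline X=0$. If $\Lambda>0$, then $\overline X\ne0$ almost surely, $\ex{\norm{\overline X}^p}<\infty$ for $|p|<\beta$, and for complex $s$ with $1<\re s<\alpha$,
\begin{align}
\label{eq:bar}
s\,\ex{\norm{\overline X}^{s-2}\inner v{\overline X}}
=\mathbb E\int\Big(\norm{\Phi(\overline X+y)}^s-\norm{\overline X}^s-s\norm{\overline X}^{s-2}\inner{\overline X}y\Big)m(dy).
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mom}.
\end{proof}

\section{Heavy tails with a single bottleneck}
\label{sec:crp}
In this section and the next, we assume complete resource pooling:
\begin{align}
\label{eq:crp}
K=\{wc:w\ge0\},\qquad\norm c=1,\qquad\inner cv=1.
\end{align}
The last condition only normalizes $\epsilon$. This covers the setting of~\cite{zhou}, in which $\nu$ lies in the relative interior of a face with normal $c$, and $v=c$.

Let $b=\inner c\nu=\max_{s\in\mathcal S}\inner cs$. Under any policy in steady state, the workload $W=\inner c\Q$ satisfies Eq.~\eqref{eq:W} with
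\begin{align}
\label{eq:Y}
Y=b-\inner c\s+\inner c\UU .
\end{align}
By Theorem~\ref{thm:single}(a), every limit of $\overline W/L$ is stochastically at least $Z$.

\begin{definition}
A policy is heavy-traffic optimal if $\inner c{\overline\Q}/L\Rightarrow Z$.
\end{definition}

Under MaxWeight, Theorem~\ref{thm:general} gives $\overline\Q/L\Rightarrow W_*c$ for a random variable $W_*\ge0$. By Lemma~\ref{lem:phi}, $\norm{\Phi(y)}\ge\inner cy$, so that $\Lambda\ge\Lambda_0$. The same lemma gives
\begin{align}
\label{eq:sand}
1+\inner cy\le\norm{\Phi(c+y)}\le\min\big(1+\norm y,\ 1+\inner cy+\tfrac12\norm y^2\big).
\end{align}
Hence the function
\[
\kappa(s)=\int\Big(\frac{\norm{\Phi(c+y)}^s-1}s-\inner cy\Big)m(dy),
\]
defined at $s=0$ by continuity, is analytic for $\re s<\alpha$. For a subordinator $\xi$ with Laplace exponent $\psi$, we write $J_\psi=\int_0^\infty e^{-\xi_t}dt$.

\begin{theorem}
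\label{thm:law}
Consider MaxWeight under Assumption~\ref{ass} and Eqs.~\eqref{eq:rate} and~\eqref{eq:crp}.
\begin{enumerate}[(a)]
\item If $\Lambda_0>0$, then $\kappa$ has a unique real zero $\theta$, we have $\theta\le1$, and $W_*$ has a density on $(0,\infty)$ proportional to
\begin{align}
\label{eq:density}
w^{\alpha-1-\theta}\,\ex{e^{-w^\beta J_\psi}}
=w^{\alpha-1-\theta}\sum_{k=0}^\infty\frac{w^{k\beta}}{\prod_{j=1}^k\kappa(\theta-j\beta)},
\end{align}
where $\psi(z)=-\kappa(\theta-\beta z)$.
\item If $\Lambda_0=0<\Lambda$, let $\psi(z)=\int(1-\norm{\Phi(c+y)}^{-\beta z})\,m(dy)$ and $V=(\beta J_\psi)^{-1/\beta}$. Then $\mathbb P(W_*\in dw)$ is proportional to $w^\alpha\,\mathbb P(V\in dw)$.
\item If $\Lambda=0$, then $W_*=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (c) is contained in Proposition~\ref{prop:mom}, so let $\Lambda>0$.

(\textbf{Step 1:} The exponent) Let $\Pi(x)=m(\norm{\Phi(c+y)}>e^x)$ for $x>0$. It is not identically zero, because $\norm{\Phi(c+y)}\ge\norm{\Phi(y)}-1$. By Eq.~\eqref{eq:sand} and Fubini's theorem,
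\begin{align}
\label{eq:Pi}
\frac{\Lambda_0}{(e^x-1)^\alpha}\le\Pi(x)\le\frac C{(e^x-1)^\alpha},
\qquad
\kappa(s)-\kappa(s')=\int_0^\infty(e^{sx}-e^{s'x})\Pi(x)\,dx.
\end{align}
So $\kappa$ has a positive derivative on $(-\infty,\alpha)$. Also, $\kappa(1)\ge0$ by Eq.~\eqref{eq:sand}.

In case (a), $\int\Pi=\infty$, and so $\kappa(-\infty)=-\infty$. Hence $\kappa$ has a unique real zero $\theta\le1$, and it is simple. The function $\psi(z)=\int_0^\infty(1-e^{-\beta zx})e^{\theta x}\Pi(x)dx$ is the Laplace exponent of a subordinator, with $\psi(\infty)=\infty$. Furthermore,
\[
\re\kappa(\sigma+i\tau)=\kappa(\sigma)-\int_0^\infty(1-\cos\tau x)e^{\sigma x}\Pi(x)\,dx .
\]
This shows that $\theta$ is the only zero of $\kappa$ in $\{\re s\le\theta\}$. With the lower bound on $\Pi$, it also shows that $|\kappa(\sigma+i\tau)|\to\infty$ as $|\tau|\to\infty$, locally uniformly in $\sigma<\alpha$.

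In case (b), $\inner cy=0$ for $m$-almost every $y$. Then $\kappa>0$ on the real axis, and $\psi(z)=\beta z\kappa(-\beta z)$ is the Laplace exponent of a nonzero subordinator by Eq.~\eqref{eq:sand}. In this case we set $\theta=-\infty$.

(\textbf{Step 2:} A moment recursion) By the homogeneity of $\Phi$ and $m$, Eq.~\eqref{eq:bar} becomes
\begin{align}
\label{eq:rec}
\ex{W_*^{s-1}}=\kappa(s)\,\ex{W_*^{s-\alpha}}
\end{align}
for $1<\re s<\alpha$. We extend it to $\theta<\re s<\alpha$. Let $s_0\le1$ be the infimum of the real $s$ with $\ex{W_*^{s-\alpha}}<\infty$. By analyticity, Eq.~\eqref{eq:rec} holds for $s_0<\re s<\alpha$, and its left side is analytic for $s_0-\beta<\re s<\alpha$. If $s_0>\theta$, then $\kappa(s_0)\ne0$, so $\ex{W_*^{s-\alpha}}$ continues analytically through $s_0$. This is impossible, because a finite abscissa of convergence of the Laplace transform of a positive measure is a singularity~\cite[Chapter II, Theorem 5b]{widder}. Hence $s_0\le\theta$.

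(\textbf{Step 3:} Exponential functionals) Write $J=J_\psi$. By~\cite[Theorem 2 and its proof]{bertoin}, $\ex{J^r}=r\,\ex{J^{r-1}}/\psi(r)$ for $r>0$, and there is an independent $R>0$ such that $JR$ is standard exponential. Thus $\rho(z)=\ex{R^{-z}}$ is analytic for $\re z<1$, and
\begin{align}
\label{eq:BY}
\ex{J^{-z}}\rho(z)=\Gamma(1-z)\quad(\re z<1),
\qquad
\rho(z)=\psi(-z)\rho(z+1)\quad(\re z<0).
\end{align}
We will also use the fact that an entire function of period $1$ that is $O(e^{\pi|\im z|})$ is constant. Indeed, shifting the line of integration shows that all its other Fourier coefficients vanish.

(\textbf{Step 4:} Case (a)) The function $\mathcal M(z)=\mathbb E[W_*^{\theta-\alpha+\beta z}]$ is analytic for $0<\re z<2$. By Step 2, the formula $\mathcal M(z)=\mathcal M(z+1)/\kappa(\theta+\beta z)$ continues it to $|\re z|<1$. By Step 1, its only singularity there is a simple pole at $0$. So
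\[
H(z)=\mathcal M(z)\rho(z)\sin\pi z
\]
is analytic for $|\re z|<1$. Since $\kappa(\theta+\beta z)=-\psi(-z)$, Eq.~\eqref{eq:BY} gives $H(z+1)=H(z)$ for $-1<\re z<0$. Thus $H$ extends to an entire periodic function.

On the strip $|\re z|\le\frac12$, the Mellin transforms $\mathcal M(z+1)$ and $\rho(z)$ are bounded, and $|\kappa(\theta+\beta z)|\ge1$ for large $|\im z|$. Hence $H=O(e^{\pi|\im z|})$, and $H$ is constant. By Eq.~\eqref{eq:BY} and the reflection formula, for $0<\re z<1$,
\[
\mathcal M(z)=C\,\Gamma(z)\,\ex{J^{-z}}=C\beta\int_0^\infty w^{\beta z-1}\,\ex{e^{-w^\beta J}}dw .
\]
Uniqueness of Mellin transforms gives the first expression in Eq.~\eqref{eq:density}. The series follows from $\ex{J^k}=k!/(\psi(1)\cdots\psi(k))$, and it converges absolutely because $\psi(\infty)=\infty$.

(\textbf{Step 5:} Case (b)) Now $\mathcal M(z)=\mathbb E[W_*^{\beta z-\alpha}]$ is analytic for $\re z<1$, and $\mathcal M(z+1)=-\psi(-z)\mathcal M(z)/(\beta z)$ for $\re z<0$. By Eq.~\eqref{eq:BY}, the function $H(z)=\beta^z\mathcal M(z)\rho(z)/\Gamma(1-z)$ has period $1$. By Stirling's formula, it is $O(e^{\pi|\im z|})$ on $-1\le\re z\le0$. So it is constant, which means that $\mathcal M(z)=C\,\ex{V^{\beta z}}$. This proves (b).
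\end{proof}

We can now decide when MaxWeight is optimal.

\begin{theorem}
\label{thm:opt}
Consider MaxWeight under Assumption~\ref{ass} and Eqs.~\eqref{eq:rate} and~\eqref{eq:crp}.
\begin{enumerate}[(a)]
\item It is heavy-traffic optimal if and only if $\norm{\Phi(y)}=\inner cy$ for $m$-almost every $y$, or equivalently, $\Lambda=\Lambda_0$.
\item If $\Lambda_0>0$, then $\ex{W_*^p}/\ex{Z^p}\to\Lambda/\Lambda_0$ as $p\uparrow\alpha-1$.
\item It is not heavy-traffic optimal if, for some $n$, the measure $m$ charges the $n$th axis and every $s\in\mathcal S$ that maximizes $s_n$ has $\inner cs<b$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $m(\norm{\Phi(y)}>x)=\Lambda x^{-\alpha}$ and $m(\inner cy>x)=\Lambda_0x^{-\alpha}$ for all $x>0$. Since $\norm{\Phi(y)}\ge\inner cy$, the two conditions in (a) are equivalent. If $\Lambda=0$, then $W_*=Z=0$, so let $\Lambda>0$.

Since $\norm{\Phi(c+y)-\Phi(y)}\le1$ and $\norm{\Phi(y)}\le\norm y$, as $s\uparrow\alpha$ we have
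\[
s\kappa(s)=\int_{\norm{\Phi(y)}>1}\norm{\Phi(y)}^sm(dy)+O(1)=\frac{\alpha\Lambda}{\alpha-s}+O(1).
\]
Also, $\ex{W_*^{s-\alpha}}\to1$ by dominated convergence. So Eq.~\eqref{eq:rec} gives $(\beta-p)\ex{W_*^p}\to\Lambda$ as $p\uparrow\beta$. On the other hand, Eq.~\eqref{eq:ML} gives
\[
(\beta-p)\ex{Z^p}=\frac{(\beta-p)p}{\Gamma(1-p)}\int_0^\infty\frac{C_0\zeta^{\beta-p-1}}{1+C_0\zeta^\beta}\,d\zeta\to\Lambda_0 .
\]
This proves (b), and the necessity in (a).

Conversely, let $\Lambda=\Lambda_0$. Then $\norm{\Phi(c+y)}\le1+\norm{\Phi(y)}=1+\inner cy$ almost everywhere, and equality holds by Eq.~\eqref{eq:sand}. Hence
\[
\kappa(s)=\Lambda_0\int_0^\infty\big((1+x)^{s-1}-1\big)x^{-\alpha}dx=-C_0\,\frac{\Gamma(\alpha-s)}{\Gamma(1-s)} ,
\]
and $\theta=1$. The products in Eq.~\eqref{eq:density} telescope, and the density is proportional to $w^{\beta-1}\sum_k(-w^\beta/C_0)^k/\Gamma((k+1)\beta)$. For large $\zeta$, termwise integration shows that its Laplace transform is proportional to $1/(1+C_0\zeta^\beta)$. So $W_*$ has the law of $Z$.

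For (c), start the fluid model at the unit vector $e_n$. Near $e_n$, every maximum-weight schedule maximizes $s_n$. So initially $\dot x\ge\nu-r$ coordinatewise, where $r$ is a convex combination of such schedules, and $\inner c{\dot x}\ge b-\inner cr>0$. By Lemma~\ref{lem:phi}(b), $\norm{\Phi(e_n)}>c_n$, and (a) applies.
\end{proof}

\begin{remark}[Loss of a constant factor]
Let $\mathcal S=\{(3,0),(2,2),(0,3)\}$ and $\nu=(\frac52,1)$, so that $c=(2,1)/\sqrt5$. Suppose that only the second queue is heavy-tailed. The fluid path from $e_2$ moves with velocity $(\frac52,-2)$ to $(\frac5{14},\frac57)$, and then with velocity $(\frac12,-1)$ to $\Phi(e_2)=(\frac47,\frac27)$. Hence $\Lambda/\Lambda_0=(10/7)^\alpha$. With bounded arrivals, MaxWeight is optimal at the same point~\cite{stolyar,eryilmaz}.
\end{remark}

\begin{remark}[Loss of a power of $1/\epsilon$]
\label{rem:switch}
Consider a $2\times2$ input-queued switch with $\nu_{11}=\nu_{12}=\frac12$ and $\nu_{21}=\nu_{22}=\frac14$. The only bottleneck is the first input port. Let queue $(2,2)$ be heavy-tailed and the other arrivals bounded, so that $\Lambda_0=0$. In the fluid path from $e_{22}$, queue $(1,2)$ initially grows at rate $\frac12$, so $\Lambda>0$. By Theorem~\ref{thm:law}(b), the backlog of the first port has exact order $L=\epsilon^{-1/(\alpha-1)+o(1)}$. Theorem~\ref{thm:shape} below shows that $O(1/\epsilon)$ is achievable.
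\end{remark}

\section{Heavy tails with shaped arrivals}
\label{sec:shape}
In this section, we show that the bound $Z$ can be attained, so that the loss in Theorem~\ref{thm:opt} is due to the policy. The remedy is a leaky bucket, which hides each burst from the scheduler and releases it slowly.

Fix an integer threshold $M$ and a rate $\eta\in(0,1)$. Split each queue into an eligible part and a reservoir, $\Q=\PP+\BB$. Of the $A_n$ tasks arriving at queue $n$, $\min(A_n,M)$ join $P_n$ and the rest join $B_n$. Each reservoir that is nonempty at the start of a slot passes one task to its eligible part with probability $\eta$, independently of everything else. Only eligible tasks are served, and the schedule is chosen by MaxWeight applied to $\PP$. We call this policy shaped MaxWeight. Apart from the choice of $\eta$ and $M$, it uses neither the arrival rates nor the identity of the bottleneck.

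\begin{theorem}
\label{thm:shape}
Suppose that Assumption~\ref{ass} and Eqs.~\eqref{eq:rate} and~\eqref{eq:crp} hold. There is $\eta_0>0$, depending only on $\mathcal S$ and $\nu$, such that the following holds for each $\eta\le\eta_0$ and each sufficiently large $M$, both independent of $\epsilon$. Shaped MaxWeight has a stationary distribution for all small $\epsilon$, and
\[
\overline\Q/L\Rightarrow Zc .
\]
In particular, it is heavy-traffic optimal. If moreover $A_n\le M$ almost surely whenever $c_n>0$, then $\ex{\inner c{\overline\Q}}=O(1/\epsilon)$.
\end{theorem}
\begin{proof}
Write $w=\inner c\PP$ and $d=\norm{\PP-wc}$. By Hoffman's error bound for linear inequalities~\cite{hoffman}, there is $\gamma>0$ with $g(q)\ge\gamma\operatorname{dist}(q,K)$ on $\R^N_+$. Let $\eta_0=\min(\frac12,\gamma/(4\sqrt N))$, and let $c_{min}$ be the smallest positive entry of $c$. By Assumption~\ref{ass}(i), for large $M$ we have $\ex{(A_n-M)^+}\le\eta c_{min}/(4\sqrt N)$ for all $n$ and $\epsilon$.

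Let $\widehat\A$ be the input to $\PP$, which is bounded, and let $\hat\lambda$ be its mean given the state $(\PP,\BB)$. For small $\epsilon$,
\begin{align}
\label{eq:hat}
\norm{\hat\lambda-\nu}\le\frac\gamma2,
\qquad\text{and}\qquad
\inner c{\hat\lambda}\ge b+\frac{\eta c_{min}}2\quad\text{if }\inner c\BB>0.
\end{align}
Also, each nonempty reservoir has drift at most $-\eta/2$.

(\textbf{Step 1:} Stability) Let $V=(\norm\Q^2+C_1\norm\BB^2)^{1/2}$. Since $U_n>0$ forces $P_n<S_{max}$, Eq.~\eqref{eq:slack} bounds the first-order term in the drift of $V$ by
\[
V^{-1}\Big(-c_0\epsilon\norm\PP+C+\big(C-\tfrac12C_1\eta\big)\textstyle\sum_nB_n\Big),
\]
with $C$ independent of $C_1$. For large $C_1$ and fixed $\epsilon$, this is below a negative constant outside a finite set. The remainder is at most a constant times $\ex{\min(\Delta,\Delta^2/V)}$, where $\Delta=1+\norm\A$, and this vanishes as $V\to\infty$. So a stationary distribution exists.

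The reservoirs are tight uniformly in $\epsilon$. Indeed, for $p\in(1,\alpha)$, the drift of $(1+B_n^2)^{p/2}$ is at most $C-C^{-1}B_n^{p-1}$, by the expansion in Step 1 of Theorem~\ref{thm:general}.

(\textbf{Step 2:} State-space collapse) We have $\inner{\PP-wc}{\nu-\s}\le-g(\PP)\le-\gamma d$. Since $wc$ lies in the orthant, Eq.~\eqref{eq:hat} gives
\[
\ex{d(t+1)^2\mid\PP,\BB}\le\ex{\norm{\PP-wc+\widehat\A-\s}^2\mid\PP,\BB}\le d^2-\gamma d+C .
\]
Thus $d$ has bounded increments, and drift at most $-\gamma/4$ above a fixed level. By Hajek's bound~\cite{hajek}, $\mathbb P(\bar d>x)\le Ce^{-x/C}$.

Next, consider the lost service $Y$ of Eq.~\eqref{eq:Y}. If $\inner c\s<b$, compare $\s$ with a schedule $s^*$ for which $\inner c{s^*}=b$. This gives $w(b-\inner c\s)\le\inner{\PP-wc}{\s-s^*}\le Cd$. If $\inner c\UU>0$, then $wc_n\le S_{max}+d$ for some $n$ with $c_n>0$. Since $\mathcal S$ is finite, we conclude that
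\begin{align}
\label{eq:loss}
Y>0\ \Longrightarrow\ w\le C(1+d).
\end{align}
Hence there is $C_2$ such that, with $x_L=C_2\log L$, we have $\mathbb P(\overline Y>0,\bar w>x_L)\le1/L$ for small $\epsilon$.

(\textbf{Step 3:} The cross term) Let $\chi=\min(1,\inner c\BB/L)$. Then
\[
\ex{\overline Y\min(1,\overline W/L)}\le\underbrace{\ex{\overline Y\min(1,\bar w/L)}}_{\mathcal T_1}+\underbrace{\ex{\overline Y\bar\chi}}_{\mathcal T_2}.
\]
By Step 2 and Eq.~\eqref{eq:scale}, $\mathcal T_1\le\epsilon x_L/L+C/L=o(\epsilon)$.

For $\mathcal T_2$, let $k=e^{-\tau w}$, where $\tau>0$ is fixed, small, and satisfies $\tau C_2<2-\alpha$. We have $w(t+1)\ge w(t)+\inner c{\widehat\A}-b$. So by Eq.~\eqref{eq:hat}, the drift of $k$ is at most $-k/C$ on $\{\chi>0\}$. Since $k\chi$ has zero mean drift in steady state,
\[
C^{-1}\ex{\bar k\bar\chi}\le\ex{\bar k(t+1)\big(\bar\chi(t+1)-\bar\chi(t)\big)}\le\ex{\inner c\A}/L .
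\]
Therefore $\mathcal T_2\le Ce^{\tau x_L}\ex{\bar k\bar\chi}+C/L=O(L^{\tau C_2-1})$. This is $o(\epsilon)$, because $\epsilon=L^{1-\alpha+o(1)}$.

Theorem~\ref{thm:single}(b) now gives $\overline W/L\Rightarrow Z$. Since $\bar d$ and $\overline\BB$ are tight, $\overline\Q/L\Rightarrow Zc$.

Finally, suppose that $A_n\le M$ whenever $c_n>0$. Then $W=w$ in steady state, and its increments are bounded. By Eq.~\eqref{eq:loss}, the drift of $W^2$ is at most $-2\epsilon W+C(1+d)$. The comparison theorem gives $\ex{\overline W}=O(1/\epsilon)$.
\end{proof}

\section{Conclusion}
We have identified the steady-state heavy-traffic limit of MaxWeight for regularly varying arrivals of index $\alpha\in(1,2)$, and computed it when there is one bottleneck. The limit depends on the fluid model away from the collapse set, and for this reason resource pooling does not guarantee optimality. With one bottleneck, a leaky bucket restores it. Rates of convergence, and explicit laws and optimal policies for several bottlenecks, remain open.

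\section*{Appendix}
\appendix
\section{Proof of Lemma~\ref{lem:phi}}
\label{app:phi}
\begin{proof}
For $k\in K$, the subgradient inequality gives $\frac d{dt}\frac12\norm{x(t)-k}^2\le-g(x(t))$. So the path is bounded and $\int_0^\infty g(x(t))dt<\infty$. It therefore has a limit point in $K$. The distance to that point is nonincreasing, so the path converges.

For (a), nonexpansiveness follows from Eq.~\eqref{eq:nonexp}. Homogeneity holds because $rx(t/r)$ is again a solution for each $r>0$. The points of $K$ minimize $G$ and so are fixed.

For (b), let $p\in\partial G(x)$ and $k\in K$. Since $G$ is subadditive, $\inner kp\le G(x+k)-G(x)\le G(k)=0$.

For (c), the upper bound is $\norm{\Phi(x+y)}\le\norm{x+y}$. For the lower bound, part (b) gives
\[
\norm{\Phi(x+y)}^2\ge2\inner x{\Phi(x+y)}-\norm x^2\ge\norm x^2+2\inner xy.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:X}}
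\label{app:X}
\begin{proof}
Let $\delta'<\delta$, $I=\{\delta'<\norm y\le\delta\}$ and $D=X^x_{\delta'}-X^x_\delta$. At an atom of $\mathcal N_\delta$, $\norm D$ does not increase. At an atom with $y\in I$, it becomes at most $\norm{D+y}$, because $\Phi$ is nonexpansive and fixes $X^x_\delta$. Between atoms, monotonicity of $N_K$ gives $\frac d{dt}\norm D^2\le-2\inner D{\int_Iy\,m(dy)}$. Hence
\[
\norm{D(t)}^2\le2\int_0^t\!\!\int_I\inner{D(r-)}y\big(\mathcal N(dr,dy)-dr\,m(dy)\big)+\int_0^t\!\!\int_I\norm y^2\mathcal N(dr,dy).
\]
The same observations bound $\sup_{r\le t}\norm{D(r)}$ by $\int_0^t\int_I\norm y(\mathcal N(dr,dy)+dr\,m(dy))$, which has all moments. The atoms in $I$ are independent of $\mathcal N_\delta$, so the first term has conditional mean zero. Thus
\[
\ex{\norm{D(t)}^2\mid\mathcal N_\delta}\le t\int_I\norm y^2m(dy).
\]
This proves the convergence and Eq.~\eqref{eq:cauchy}.

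The bound $\norm{X^x_\delta(t)-X^{x'}_\delta(t)}\le\norm{x-x'}$ passes to the limit. For bounded Lipschitz $f$, the semigroups of the processes $X_\delta$ do not increase the Lipschitz constant, and they converge uniformly to $\mathcal P_tf$. So $(\mathcal P_t)$ is a Markov semigroup.

Now let $\pi$ and $\pi'$ be invariant, and fix $\eta>0$. Choose $r$ so that each gives mass at most $\eta$ to $\{\norm x>r\}$, and let $t_0=r/c_0$. Since $K$ is a cone, $N_K(z)$ is orthogonal to $z$. So between atoms,
\begin{align}
\label{eq:radial}
\tfrac d{dt}\norm z^2=-2\inner{u_\delta}z\le-2\inner vz\le-2c_0\norm z .
\end{align}
Hence, if $\mathcal N_\delta$ has no atom in $[0,t_0]$, then $X^x_\delta(t_0)=0$ for all $\norm x\le r$. This event has positive probability. Take $\delta$ small, and apply Eq.~\eqref{eq:cauchy} and Chebyshev's inequality on this event. We obtain $p_0>0$ with
\[
\mathbb P\big(\norm{X^x(t_0)-X^{x'}(t_0)}\le\eta\big)\ge p_0\qquad\text{whenever }\norm x,\norm{x'}\le r.
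\]
Run the Markov chain on $K\times K$ whose kernel is the joint law of $(X^x(t_0),X^{x'}(t_0))$, starting from $\pi\otimes\pi'$. Its marginals remain $\pi$ and $\pi'$, and the distance $D_j$ between its coordinates is nonincreasing. Moreover,
\[
\mathbb P(D_{j+1}\le\eta<D_j)\ge p_0\big(\mathbb P(D_j>\eta)-2\eta\big).
\]
The events on the left are disjoint, so $\lim_j\mathbb P(D_j>\eta)\le2\eta$. Since $\eta$ is arbitrary, $\pi=\pi'$.
\end{proof}

\section{Proof of Claim~\ref{clm}}
\label{app:claim}
\begin{proof}
Let $\xi(\cdot)$ solve Eq.~\eqref{eq:fast} with $u=0$ and $\xi(0)=x$, and fix $\tau>0$. By Eq.~\eqref{eq:nonexp}, $x_\epsilon(\epsilon\tau)\to\xi(\tau)$. Also, $z(\epsilon\tau)\to\Phi(x)$. Comparison with the zero solution shows that $x_\epsilon$ and $z$ stay in a fixed ball on $[0,t+1]$.

Write $\dot z=-u_\delta-n$, where $n\in N_K(z)$ and $\norm n\le2\norm{u_\delta}$. Then $\inner{x_\epsilon-z}n\le\norm n\operatorname{dist}(x_\epsilon,K)$. Since $G(z)=0$, the subgradient inequality gives
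\[
\tfrac d{dr}\tfrac12\norm{x_\epsilon-z}^2\le-\epsilon^{-1}g(x_\epsilon)+2\norm{u_\delta}\operatorname{dist}(x_\epsilon,K)+\norm{u_{\epsilon,\delta}-u_\delta}\norm{x_\epsilon-z}.
\]
The function $g$ is continuous, and positive on $\R^N_+\setminus K$. By compactness, the right side is at most $o(1)$, uniformly on the ball. Integrating from $\epsilon\tau$ to $t_\epsilon$ gives
\[
\limsup_{\epsilon\to0}\norm{x_\epsilon(t_\epsilon)-z(t)}\le\norm{\xi(\tau)-\Phi(x)}.
\]
Letting $\tau\to\infty$ proves the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:mom}}
\label{app:mom}
\begin{proof}
If $\Lambda=0$, then $\Phi(y)=0$ for $m$-almost every $y$. By Eq.~\eqref{eq:radial}, $X^0_\delta$ stays at $0$, so the point mass at $0$ is invariant.

Now let $\Lambda>0$. Fix $s$ with $\sigma=\re s\in(1,\alpha)$, and fix $a\in(0,1]$. Consider a $C^2$ function $F$ on $[0,\infty)$ with
\begin{align}
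\label{eq:class}
|F'(r)|\le C(a+r)^{\frac\sigma2-1},\qquad|F''(r)|\le C(a+r)^{\frac\sigma2-2},
\end{align}
and define, for $x\in K$ and $y\in\R^N_+$,
\[
D_F(x,y)=F(\norm{\Phi(x+y)}^2)-F(\norm x^2)-2F'(\norm x^2)\inner xy .
\]
Put $\ell=(a+\norm x^2)^{1/2}$. If $\norm y\le\ell$, then $\norm{\Phi(x+y)}^2-\norm x^2$ lies in $[0,3\ell\norm y]$ by Lemma~\ref{lem:phi}(c), and it differs from $2\inner xy$ by at most $\norm y^2$. Taylor's formula then gives $|D_F|\le C\ell^{\sigma-2}\norm y^2$. If $\norm y>\ell$, the bound on $F'$ gives $|D_F|\le C\norm y^\sigma$. Thus, with constants independent of $a$,
\begin{align}
\label{eq:dom}
|D_F(x,y)|\le C\min(\ell^{\sigma-2}\norm y^2,\norm y^\sigma),
\qquad
\int|D_F(x,y)|\,m(dy)\le C\ell^{\sigma-\alpha}.
\end{align}

Suppose first that $F'$ has compact support. By Eq.~\eqref{eq:radial}, the generator of $X_\delta$ maps $F(\norm x^2)$ to
\[
-2F'(\norm x^2)\inner vx+\int_{\norm y>\delta}D_F(x,y)\,m(dy).
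\]
By Eq.~\eqref{eq:dom}, this converges uniformly, as $\delta\downarrow0$, to a bounded continuous function. Pass to the limit in Dynkin's formula and integrate against the law of $\overline X$. This gives
\begin{align}
\label{eq:barF}
2\,\ex{F'(\norm{\overline X}^2)\inner v{\overline X}}=\mathbb E\int D_F(\overline X,y)\,m(dy).
\end{align}
Next, take $F(r)=(a+r)^{s/2}$. Replace $F'(r)$ by $F'(r)\chi(r/n)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Eq.~\eqref{eq:class} holds uniformly in $n\ge1$. Since $\ex{\norm{\overline X}^{\sigma-1}}<\infty$ by Theorem~\ref{thm:general}, dominated convergence extends Eq.~\eqref{eq:barF} to $F$.

Let $s$ be real. Then $f(x)=F(\norm x^2)$ is convex, and $\nabla f(x)\in K$ for $x\in K$. By Lemma~\ref{lem:phi}(b),
\[
D_F(x,y)\ge\inner{\nabla f(x)}{\Phi(x+y)-x-y}\ge0 .
\]
Let $D_0$ be the pointwise limit of $D_F$ as $a\downarrow0$. Fatou's lemma gives
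\[
\mathbb E\int D_0(\overline X,y)\,m(dy)\le s\norm v\,\ex{\norm{\overline X}^{s-1}}<\infty .
\]
At $x=0$ we have $D_0=\norm{\Phi(y)}^s$, whose $m$-integral is infinite because $\Lambda>0$ and $s<\alpha$. So $\overline X\ne0$ almost surely.

For a unit vector $x\in K$, put $r=\norm{\Phi(x+y)}$. Lemma~\ref{lem:phi}(b) gives $\inner xy\le r-1$, so $D_0(x,y)\ge r^s-1-s(r-1)$. On the set $\{\norm{\Phi(y)}>3\}$, which has measure $3^{-\alpha}\Lambda$, we have $r\ge2$. By homogeneity, for every $x\in K\setminus\{0\}$,
\[
\int D_0(x,y)\,m(dy)\ge(2^s-1-s)\,3^{-\alpha}\Lambda\,\norm x^{s-\alpha}.
\]
Hence $\ex{\norm{\overline X}^{s-\alpha}}<\infty$ for all $s\in(1,\alpha)$, which gives the negative moments. Finally, let $s$ be complex and let $a\downarrow0$ in Eq.~\eqref{eq:barF}. Dominated convergence applies by Eq.~\eqref{eq:dom}, since $\ell\ge\norm x$, and it yields Eq.~\eqref{eq:bar}.
\end{proof}
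\end{document}
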